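# Exact minimax risk for high-dimensional factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian predictors, log-concave errors and $p/n\to\kappa\in(0,1)$, Bean, Bickel, El Karoui and Yu found that the error $r$ of the best convex M-estimator solves $r^2I_\epsilon(r)=\kappa$. We determine the minimax risk, over all estimators, for a class of nonrandom designs with categorical predictors. The class contains the analysis-of-variance models with all interactions up to a given order on a complete layout in which no factor dominates. The errors are i.i.d. with a known density of finite variance and entropy, which need not be log-concave. The risk per observation tends to $(1-\kappa)r_*^2$, where $r_*$ is the global minimizer of $h(\epsilon+rZ)-\kappa\log r$, whenever this minimizer is unique. If the errors are revealed on an arbitrarily small, suitably chosen fraction of the cells, a bounded number of weighted ridge regressions comes arbitrarily close to this risk.

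analysis of variance | Pitman estimator | replica formula | threshold saturation

This article asks how well a regression can be estimated when the error distribution is known, the number of parameters is proportional to the number of observations, and the design is fixed.

Bean et al. (1) answered a version of this question. Let $I_\epsilon(r)$ be the Fisher information of $\epsilon+rZ$, with $Z$ an independent standard normal variable. They showed that the best convex objective has an error $r$ that solves

$$r^2I_\epsilon(r)=\kappa .\tag{1}$$

Their predictors are Gaussian and their errors log-concave, and they single out the exclusion of categorical predictors as a key limitation.

Removing both assumptions at once creates a new difficulty. Without log-concavity, Eq. 1 can have several roots. Message-passing algorithms stop at the largest one, although a smaller one may describe the best estimator. For Gaussian designs, the correct root is identified by averaging over the design. A factorial design offers nothing to average over.

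We show that the geometry of a table with many factors can replace this randomness. The fixed design has the risk predicted for Gaussian predictors, on both sides of every jump between roots.

*Background and Main Results* gives the statements. *Examples* treats factorial designs and several error laws. The proofs are in *Derivations*, and standard facts are collected in *Appendix: Reminders*.

## Background and Main Results

We observe $Y=X\beta_0+\epsilon$, where $X$ is a nonrandom $n\times p$ matrix of rank $p$. The errors are i.i.d. with a known law $f$ that does not depend on $n$, has mean 0, and has variance $\sigma^2\in(0,\infty)$. Let $H$ be the hat matrix and $P=\mathrm{Id}-H$. The minimax risk is

$$R_n=\inf_{\hat\beta}\sup_{\beta_0}\frac1n\mathbf E\|X(\hat\beta-\beta_0)\|^2=\frac1n\mathbf E\|\epsilon-\mathbf E(\epsilon\mid P\epsilon)\|^2 .$$

The second equality holds because the best equivariant (Pitman) estimator is minimax (2). For contrasts normalized by $X'X=n\,\mathrm{Id}$, the loss is $\|\hat\beta-\beta_0\|^2$.

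### Earlier High-Dimensional Results

The system of equations used in ref. 1 was derived in ref. 3 and proved for random designs in refs. 4 and 5. Lei et al. (6) proved coordinatewise asymptotic normality of convex M-estimators for certain fixed designs.

Estimating $\epsilon$ from $P\epsilon$ is a compressed sensing problem. For noisy Gaussian measurements, its Bayes risk is given by the replica formula (7–9). The same kind of formula has been predicted for structured matrices (10, 11). The universality theorems for deterministic or nearly deterministic matrices in refs. 12–14 concern convex estimators and fixed numbers of iterations of first-order methods. They do not decide between competing roots.

There are related results for special deterministic constructions. Selected rows of Hadamard matrices compress discrete signals efficiently (15), and binary Reed–Muller codes achieve capacity (16, 17). The two-level designs below are the real-valued analogs of those codes.

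### Local Designs

Index the observations by the cells of a table $\Omega=\Omega_1\times\cdots\times\Omega_m$, which varies with $n=|\Omega|$. For each factor $a$, let $J_a$ be a symmetric matrix on $\Omega_a$ with nonnegative entries, zero diagonal and operator norm $\|J_a\|\le1$. Put $v_a=\max_i\sum_jJ_a(i,j)^2$, and assume

$$\sum_av_a\le1,\qquad \max_av_a\to0 .\tag{2}$$

Let $b=\bigotimes_a(\mathrm{Id}+J_a)$.

- A sequence of matrices $W$ is *dominated* if $|W_{xy}|\le C\,(b^C)_{xy}$ for all $x,y$, with an integer $C$ independent of $n$.
- It is *local* if $\|W\|$ is bounded and, for every $\eta>0$, some dominated $\tilde W$ has $\limsup\|W-\tilde W\|\le\eta$.
- The *design is local* if, for every $\eta>0$, some local $P_0$ satisfies $0\preceq P_0\preceq P$ and $\limsup n^{-1}\operatorname{tr}(P-P_0)\le\eta$.
- The design is *balanced* if $n^{-1}\sum_x|H_{xx}-\kappa|\to0$ for some $\kappa\in(0,1)$.

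Local matrices include the bounded diagonal matrices. They are closed under sums, products and transposes. By polynomial approximation, a continuous function of a symmetric local matrix is local. *Corollary 1* verifies the definitions for factorial designs.

### Scope of the Model

Some condition on the design is necessary. In a one-way layout with two observations per level and double-exponential errors, the Pitman estimator is least squares. Eq. 1 would instead predict a gain of about 9% (table 1 of ref. 1).

Locality is stronger than smallness of the off-diagonal entries of $H$, and we make no claim under that weaker condition. We also do not treat unknown $f$ or inference on a single coefficient.

### Main Results

With $h$ denoting differential entropy, let

$$\Phi(r)=h(\epsilon+rZ)-\kappa\log r,\qquad r>0 .$$

Since $r\Phi'(r)=r^2I_\epsilon(r)-\kappa$, the stationary points of $\Phi$ are the roots of Eq. 1. Also $\Phi(r)\to\infty$ as $r\to\infty$. Let $r_-$ and $r_+$ be the smallest and largest limit points in $[0,\infty)$ of minimizing sequences for $\Phi$. If $h(\epsilon)$ is finite, then $\Phi(0+)=\infty$, and $r_\pm$ are the extreme global minimizers.

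**Theorem 1.** *Suppose the design is local and balanced.*

*(i) For every $f$ as above, $\limsup R_n\le(1-\kappa)r_+^2$.*

*(ii) If $f$ has a density with finite entropy, then $\liminf R_n\ge(1-\kappa)r_-^2$. If moreover $\Phi$ has a unique global minimizer $r_*$, then*

$$\boxed{R_n\to(1-\kappa)\,r_*^2 .}$$

In case (ii), the minimizer is unique for all but countably many $\kappa$. Indeed, $\min\Phi$ is concave in $\kappa$, and each minimizer $r$ supplies the supergradient $-\log r$. The limit is the noiseless form of the Gaussian-design formula of refs. 7–9.

**Theorem 2.** *Suppose the design is local and balanced, and let $\delta>0$. There are an integer $k$ and nonrandom sets $\mathcal R\subset\Omega$ with $|\mathcal R|\le\delta n$ for which the following holds. Given $Y$ and $(\epsilon_x)_{x\in\mathcal R}$, a randomized estimator made of $k$ weighted ridge regressions and coordinatewise maps has risk at most $(1-\kappa)r_+^2+\delta$, for all $\beta_0$ and all large $n$.*

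The lower bound in *Theorem 1* comes from a formula for mutual information that needs no balance. For $S\ge0$, let $i(S)$ and $\mu(S)$ be the mutual information and the minimum mean-square error for one error observed as $\sqrt S\epsilon+Z$. Put

$$\tau(S)=\frac1{\mu(S)}-S,\qquad U(T)=\sup_{S\ge0}\Big[i(S)-\tfrac12\log(S+T)\Big].$$

For $K\succeq0$, let $Y_K=K\epsilon+K^{1/2}w$ with an independent $w\sim\mathcal N(0,\mathrm{Id})$, and let $\mathcal I(K)=I(\epsilon;Y_K)$. Identify $T\in(0,\infty)^\Omega$ with a diagonal matrix, and define

$$\Psi_K(T)=\tfrac12\log\det(K+T)+\sum_xU(T_x),\qquad \Lambda(K)=\inf_T\Psi_K(T).$$

This is a form of the expectation-consistent free energy of Opper and Winther (18).

**Theorem 3.** *For every $f$ as above and every local $K\succeq0$,*

$$\mathcal I(K)=\Lambda(K)+o(n).$$

*The same holds if $K\succeq0$ can be approximated arbitrarily well, in trace norm divided by $n$, by local positive semidefinite matrices.*

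The proofs use *threshold saturation*: when a system is arranged along a line, a small well-estimated region can spread through all of it. This was discovered for specially constructed random codes and sensing matrices (19–22), and it was used to prove the Gaussian replica formula in ref. 8. Our observation is that a local matrix already has such an arrangement. One only has to order the cells by a random additive score.

## Examples

### Factorial Designs

Take a complete layout with $q_a\ge2$ levels of factor $a$ and one observation per cell. Fit the grand mean, the main effects and all interactions of order at most $d$. Put $\lambda=\sum_a1/q_a$.

**Corollary 1.** *If $p/n\to\kappa\in(0,1)$ and $\lambda\min_aq_a\to\infty$, the design is local and balanced, so Theorems 1 and 2 apply. With equal numbers of levels, the second condition is simply $m\to\infty$.*

One instance is the $2^m$ design with $d=m/2+O(\sqrt m)$. Another is the unreplicated $q^m$ layout in which only the highest interaction is assigned to error, with $m/q\to-\log(1-\kappa)$.

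*Proof.* By symmetry, $H_{xx}=p/n$. Let $E_a$ average over factor $a$, and let $N=\sum_aE_a$. On each interaction space, $N$ counts the absent factors, so $P=1\{N<m-d\}$.

Under the normalized trace, the $E_a$ are independent Bernoulli$(1/q_a)$ variables. Thus $N$ has mean $\lambda$ and variance in $[\lambda/2,\lambda]$. Since $p/n\le\Pr(N\ge1)\le\lambda$, the number $\lambda$ is bounded away from 0.

Give $J_a$ the off-diagonal entries $1/(q_a\sqrt{1+\lambda})$. Then Eq. 2 holds. Let $\tilde N=(N-m+d+\frac12)/\sqrt\lambda$, so that $P=1\{\tilde N<0\}$. Up to a scalar of modulus 1,

$$e^{i\alpha\tilde N}=\bigotimes_a\big(\mathrm{Id}+(e^{i\alpha/\sqrt\lambda}-1)E_a\big).$$

The $a$th term is unitary, with off-diagonal entries at most $|\alpha|/(q_a\sqrt\lambda)$ in modulus. Hence $e^{i\alpha\tilde N}$ is dominated, uniformly for bounded $\alpha$. A continuous compactly supported $g$ is a uniform limit of functions with compactly supported integrable Fourier transforms, so $g(\tilde N)$ is local.

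Choose $0\le g\le1$ supported in $(-\infty,0]$ and equal to 1 on $[-1/\eta,-\eta]$, and let $P_0=g(\tilde N)$. Because $0<\kappa<1$, Chebyshev's inequality shows that the mean of $\tilde N$ is bounded, and then that $\Pr(\tilde N<-1/\eta)=O(\eta^2)$. The probability $\Pr(-\eta<\tilde N<0)$ vanishes if $\eta\sqrt\lambda\le1/2$. Otherwise it is $O(\eta)$ by the Berry–Esseen theorem. So $\operatorname{tr}(P-P_0)=O(\eta n)$. ∎

### Log-Concave Errors

Here the posterior variance $V$ in the scalar channel is at most $1/S$, so $(S\mu)'=\mathbf E[V(1-SV)]>0$. Since $r^2I_\epsilon(r)=1-S\mu(S)$ at $S=r^{-2}$, Eq. 1 has a single root, the $r_{\rm opt}$ of ref. 1. The minimax risk of the factorial design tends to $(1-\kappa)r_{\rm opt}^2$. This is the mean-square error of the fitted values of their optimal M-estimator under Gaussian predictors.

### Bimodal Errors and Errors with Atoms

Let $\epsilon$ be a random sign plus $\mathcal N(0,a^2)$ noise. As $a\to0$, $I_\epsilon(1)$ tends to a constant $\kappa_0<1$. For $\kappa>\kappa_0$ and small $a$, Eq. 1 therefore has a root larger than 1. However, $\Phi(a)\le(1-\kappa)\log a+C$, while $\Phi(r)\ge(1-\kappa)\log r$ for every $r$. Hence $r_+=O(a)$. The risk in *Theorems 1* and *2* is smaller than that at the largest root by an arbitrarily large factor.

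If the atoms of $f$ have total mass greater than $\kappa$, then $\Phi(0+)=-\infty$ (see ref. 23), and so $R_n\to0$.

## Derivations

For Gaussian $f$ the theorems follow by direct calculation, so assume $f$ is not Gaussian. Then $\tau$ is continuous and strictly increasing. Constants $C$ do not depend on $n$, and $\operatorname{avg}$ denotes an average over cells.

### The Variational Problem

Fix a local $K$ with $0\preceq K\preceq c\,\mathrm{Id}$. Let $T_-=\tau(0)=\sigma^{-2}$, $T_+=\tau(c)$ and $M=(K+T)^{-1}$. Define

$$S_x(T)=\frac1{M_{xx}}-T_x=\min_{v:\,v_x=1}\Big(v'Kv+\sum_{y\ne x}T_yv_y^2\Big),\qquad F_x(T)=\tau(S_x(T)).$$

Thus $S_x\in[0,c]$. Both $S_x$ and $F_x$ are nondecreasing in $T$ and independent of $T_x$.

The $S$-derivative of $i(S)-\frac12\log(S+T)$ has the sign of $T-\tau(S)$. For $T\in[T_-,T_+]$, the supremum defining $U$ is therefore attained at $\tau^{-1}(T)$. On the box $\mathcal B=[T_-,T_+]^\Omega$ we get

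$$-\partial_x\Psi_K(T)=\frac12\Big[\frac1{\tau^{-1}(T_x)+T_x}-\frac1{S_x(T)+T_x}\Big]=\chi\big(F_x(T),T_x\big).\tag{3}$$

Here $\chi(s,t)$ is a continuous function on $[T_-,T_+]^2$ with the sign of $s-t$.

As a function of $T_x$, $\Psi_K$ equals $U(T_x)+\frac12\log(S_x+T_x)$ plus a constant. Bounding $U$ below with $S=0$ or $S=c$ shows that clipping $T_x$ to $[T_-,T_+]$ does not increase $\Psi_K$. So $\Lambda(K)$ is attained in $\mathcal B$.

### Walks on the Table

Give a walk $x=x_0,x_1,\dots,x_l=x$ the weight $\prod_jb_{x_jx_{j+1}}$. Say that it *changes* factor $a$ if its $a$th coordinate is not constant. Say that a sequence of cells *crosses* if it contains a subsequence $y,z,y,z$ with $y\ne z$.

**Lemma 1.** *For fixed $l$, uniformly in $x$:*

*(a) The closed walks from $x$ have total weight at most $C$. Those that change $a$ have total weight at most $Cv_a$.*

*(b) The pairs of such walks that change a common factor have total weight $o(1)$.*

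*(c) The walks that cross have total weight $o(1)$.*

*Proof.* Weights factor over the coordinates. For $j\ge2$ we have $(J_a^j)_{ii}\le v_a$, and $(J_a)_{ii}=0$. So in coordinate $a$ the constant walk has weight 1, and the other closed walks have total weight at most $Cv_a$. This gives (a), and it gives (b) with the bound $C\sum_av_a^2$.

A walk that crosses does so in some coordinate $a$. Put $G=(\mathrm{Id}+J_a)^l$. The crossing walks in this coordinate that start from level $o$ have weight at most $C\sum_{i\ne j}G_{oi}G_{ij}^3G_{jo}$. For $i\neq j$, $G_{ij}^2\le Cv_a$. The remaining sum counts nonconstant closed walks, so it is at most $Cv_a$. The total is again at most $C\sum_av_a^2\to0$. ∎

We also need a combinatorial fact. Take a sequence that does not cross and whose consecutive cells are distinct. *Between two visits to the same cell there is a singleton*, meaning a cell visited only once in the whole sequence. To see this, take a closest pair of equal cells in that stretch. Any cell strictly between them cannot recur inside the pair, by minimality, or outside it, because that would be a crossing.

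If the two ends of the sequence differ, read it cyclically. A repeated cell cuts the cycle into two arcs, each containing a singleton. So such a sequence always has *at least two singletons*.

### The Performance of an Iteration

Given a set $\mathcal R$ of revealed cells, let $T_x^j=T_+$ for $x\in\mathcal R$ and all $j$. For $x\notin\mathcal R$, let

$$T_x^0=T_-,\qquad T_x^{j+1}=F_x(T^j).\tag{4}$$

**Proposition 1.** *Let $B\succeq0$ be local, and fix $k$ and $\eta>0$. There is an estimator $\hat\epsilon$, computed from $(Y_K,\epsilon_{\mathcal R})$ by $k+1$ ridge steps and coordinatewise maps, such that for large $n$*

$$\mathbf E(\hat\epsilon-\epsilon)'B(\hat\epsilon-\epsilon)\le\operatorname{tr}B(K+T^k)^{-1}+\eta n .$$

The iteration is of expectation-propagation type (18, 24). We first analyze a smooth version, using Stein's method in the form of ref. 25. Let $\xi,w$ be independent $\mathcal N(0,\mathrm{Id})$ vectors. For a fixed number of steps, define

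$$e_x^0=g_x^0(\xi_x),\qquad z^j=A^je^{j-1}+B^jw,\qquad e_x^j=g_x^j(z_x^j,\xi_x).$$

Write $D_x^j$ and $G_x^j$ for the derivatives of $g_x^j$ in $z$ and in $\xi$, evaluated at these arguments.

**Lemma 2.** *Suppose that $A^j,B^j$ are dominated and $A^j$ has zero diagonal. Suppose that the $g_x^j$ have uniformly bounded first and second derivatives, and that $\mathbf Ee_x^j=\mathbf ED_x^j=0$. Then, uniformly in $x$:*

*(a) For dominated $W,V$,*

$$\mathbf E(We^j+Vw)_x^2=\sum_yW_{xy}^2\,\mathbf E(e_y^j)^2+\sum_yV_{xy}^2+o(1).$$

*(b) The law of $(z_x^j,\xi_x)$ is asymptotically $\mathcal N(0,\operatorname{var}z_x^j)\otimes\mathcal N(0,1)$.*

*Proof.* Viewing $D^j,G^j$ as diagonal matrices,

$$\frac{\partial e^j}{\partial\xi}=\sum_{i\le j}D^jA^j\cdots D^{i+1}A^{i+1}G^i,\qquad 
\frac{\partial e^j}{\partial w}=\sum_{1\le i\le j}D^jA^j\cdots A^{i+1}D^iB^i.\tag{5}$$

These matrices are dominated, with nonrandom constants. So are the Jacobians of the vectors $D^j$ and $G^j$.

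*Distinct cells are nearly independent.* Consider a bounded number of distinct cells. At each, take a product of boundedly many of its $D$'s and $G$'s. These may be evaluated at $(\xi,w)$ or at the correlated copy in Eq. 12.

Choose a bounded set of factors that separates the cells. The *slice* of a cell $x$ consists of the cells that agree with $x$ on these factors. By the Poincaré inequality and *Lemma 1(a)*, the product at $x$ is within $C\max_av_a$, in mean square, of its conditional expectation given the Gaussian variables in its slice. The slices are disjoint. Hence the expectation of the full product factors over the cells, up to a uniform $o(1)$. In particular, it is $o(1)$ if some cell carries just one $D$.

*(a)* For $y\ne y'$, expand $\operatorname{cov}(e_y^j,e_{y'}^j)$ by Eqs. 5 and 12. We obtain a sum over sequences from $y$ to $y'$ with distinct consecutive cells. Every position carries exactly one $D$, with at most one exception. The exception is the position where the two gradients meet, either through two $G$'s or through a diagonal entry of $B^i(B^{i'})'$.

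A sequence that does not cross has two singletons. One of them carries a single $D$, so the expectation is $o(1)$. Multiplication by $W_{xy}W_{xy'}$ closes the sequences into walks from $x$. By domination and *Lemma 1(a,c)*,

$$\sum_{y\ne y'}|W_{xy}W_{xy'}\operatorname{cov}(e_y^j,e_{y'}^j)|=o(1).$$

Likewise, $\operatorname{cov}(e_y^j,w_{y'})=\mathbf E\,\partial e_y^j/\partial w_{y'}$ is a sum over sequences in which every position carries one $D$, followed by an entry of $B^i$. The same argument shows that these cross terms contribute $o(1)$.

*(b)* Put $z=z_x^j$. Let $\Gamma_\rho$ be the inner product of the gradients of $z$ at $(\xi,w)$ and at the $\rho$-correlated copy. It is a sum over closed walks from $x$ with distinct consecutive cells. The interior positions carry one $D$ each and the base position carries nothing, apart from at most one exceptional position.

Expand $\operatorname{var}\Gamma_\rho$ over pairs of walks. By *Lemma 1(b,c)*, we may keep only pairs that do not cross and that share no cell except $x$. Their covariance is $o(1)$ unless both carry a random factor at $x$.

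Suppose a walk carries a random factor at $x$. Then either it returns to $x$ in its interior, which creates two loops, or its exceptional position is the base. In both cases it has a singleton other than $x$ that carries one $D$, and the covariance is again $o(1)$. Thus $\operatorname{var}\Gamma_\rho=o(1)$, uniformly in $\rho$.

In the expansion of $\partial z/\partial\xi_x$, every walk that does not cross has such a singleton. Hence $\mathbf E(\partial z/\partial\xi_x)^2=o(1)$.

Let $\hat\nu(\alpha,\alpha')=\mathbf Ee^{i(\alpha z+\alpha'\xi_x)}$. Eq. 12 now gives $\partial_\alpha\hat\nu=-\alpha\operatorname{var}(z)\hat\nu+o(1)$, uniformly on bounded sets. Integrating from $\hat\nu(0,\alpha')=e^{-\alpha'^2/2}$ proves (b). ∎

*Proof of Proposition 1.* Let $y=\epsilon+Z/\sqrt S$, and consider the scalar map

$$\theta(y)=\frac1{\tau(S)}\Big(\frac{\mathbf E(\epsilon\mid y)}{\mu(S)}-Sy\Big).$$

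Direct calculation gives

$$\mathbf E\theta(y)=\mathbf EZ\theta(y)=0,\qquad \mathbf E(\theta(y)-\epsilon)^2=1/\tau(S).$$

Approximate $\theta$ in mean square by a smooth compactly supported function, and add an affine function to restore the first two identities. By compactness, we obtain maps $\theta_S$ for $S\in[S_0,c]$, with $\theta_S(0),\theta_S',\theta_S''$ uniformly bounded. For $S<S_0$, put $\theta_S=0$. By taking $S_0$ small and the approximation fine, the precision $\bar\tau(S)=1/\mathbf E(\theta_S(y)-\epsilon)^2$ can be made uniformly as close to $\tau(S)$ as we wish.

Let $\bar T^j$ follow Eq. 4 with $\bar\tau$ in place of $\tau$. The map $F$ is uniformly continuous in the supremum norm, so $\bar T^k$ is as close to $T^k$ as we wish.

The algorithm maintains an observable vector $\epsilon+e^j$. On $\mathcal R$, take $e_x^j=\epsilon_x/(\sigma\sqrt{T_+})$ throughout. Off $\mathcal R$, start with $e_x^0=-\epsilon_x$. At step $j$, with $T=\bar T^j$, compute the ridge estimate

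$$\hat\epsilon^j=M\big(Y_K+T(\epsilon+e^j)\big)=\epsilon+MTe^j+MK^{1/2}w .$$

For $x\notin\mathcal R$ with $S_x=S_x(T)\ge S_0$, form

$$\frac1{S_x}\Big(\frac{\hat\epsilon^j_x}{M_{xx}}-T_x(\epsilon_x+e_x^j)\Big)=\epsilon_x+z_x^{j+1},\qquad 
z_x^{j+1}=\frac{\sum_{y\ne x}M_{xy}T_ye_y^j+(MK^{1/2}w)_x}{M_{xx}S_x}.$$

Put $z_x^{j+1}=0$ at the other cells. Off $\mathcal R$, set $e_x^{j+1}=\theta_{S_x}(\epsilon_x+z_x^{j+1})-\epsilon_x$.

This has the form of *Lemma 2*, with $\epsilon_x=Q(\xi_x)$ for a square-integrable $Q$. To meet its hypotheses, make three changes:

1. Replace the local matrices by dominated ones within $\eta'$ in operator norm, keeping the zero diagonals.
2. Replace $Q$ by a smooth compactly supported function within $\eta'$ in $L^2$.
3. Subtract from each $g_x^j$ the affine function of $z$ that makes $\mathbf Ee_x^j=\mathbf ED_x^j=0$ exactly.

Let $n\to\infty$ and then $\eta'\to0$, and argue by induction on $j$. Suppose the variances of the modified $e_y^j$ tend uniformly to $1/T_y$. By *Lemma 2(a)*, at the cells where $z_x^{j+1}$ was formed, its variance tends to

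$$\frac{M_{xx}-M_{xx}^2T_x}{M_{xx}^2S_x^2}=\frac1{S_x}.$$

These variables are centered Lipschitz functions of Gaussian variables, so their squares are uniformly integrable. *Lemma 2(b)* then shows that the affine corrections tend to 0 and that the variances of $e_x^{j+1}$ tend to $1/\bar T_x^{j+1}$, uniformly in $x$.

The operator norms and Lipschitz constants are bounded. So the modified and original iterates differ by a vanishing amount in averaged mean square.

Finally, apply *Lemma 2(a)* to dominated approximations of $W=B^{1/2}MT$ and $V=B^{1/2}MK^{1/2}$, with $T=\bar T^k$. The loss of $\hat\epsilon^k$ is $\operatorname{tr}BM(T+K)M+o(n)=\operatorname{tr}BM+o(n)$. ∎

### Reaching the Global Minimum

With no revealed cells, Eq. 4 stops at its smallest fixed point. We show that a few revealed cells carry it to the global minimum of $\Psi_K$.

Fix $\gamma>0$, and let $T^\circ$ minimize $\Psi_K(T)+\gamma\sum_xT_x$ over $\mathcal B$. Then

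$$\Psi_K(T^\circ)\le\Lambda(K)+\gamma T_+n,\qquad 
\Psi_K(T)-\Psi_K(T^\circ)\ge\gamma\sum_x(T_x^\circ-T_x)\quad(T\in\mathcal B).\tag{6}$$

**Proposition 2.** *For every $\delta>0$ there is a $k$ such that, for large $n$, some $\mathcal R$ with $|\mathcal R|\le\delta n$ gives $\operatorname{avg}(T^\circ-T^k)_+\le\delta$.*

*Proof.* Attach an independent standard normal score to each level of each factor. Let $\ell(x)$ be the sum of the scores of the levels of $x$. Then $\Delta_{xy}=\ell(y)-\ell(x)$ is $\mathcal N(0,2d(x,y))$, where $d$ is the Hamming distance.

A *profile* is a function $\varphi(x,u)\in[T_-,T_+]$ that is continuous and nonincreasing in $u\in\mathbb R$. For $L\in(0,\infty]$, define the random vector $\varphi^{x,u,L}$ by

$$\varphi_y^{x,u,L}=\begin{cases}\varphi(y,u+\Delta_{xy}),&\Delta_{xy}\ge-L,\\ T_-,&\text{otherwise,}\end{cases}$$

and put $F^L[\varphi](x,u)=\mathbf EF_x(\varphi^{x,u,L})$.

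Let $\varphi_0(x,\cdot)$ equal $T_x^\circ$ on $(-\infty,-1]$ and $T_-$ on $[0,\infty)$, and be linear in between. Define

$$\varphi_{j+1}=\min\{T^\circ,\max(\varphi_0,F^L[\varphi_j])\}.$$

These are profiles, and they are nondecreasing in $j$.

*Step 1: Regularity.* Truncate the Neumann series for $(K+T)^{-1}$ and replace $K$ by a dominated approximation. This approximates $M_{xx}$, uniformly on $\mathcal B$, by a polynomial in $T$. The polynomial is a sum over closed walks from $x$ of bounded length, and each term involves $T$ only at cells on the walk. Its derivative in $T_y$ is bounded by a multiple of $\omega_{xy}=(b^C)_{xy}^2$.

Recall that $F_x$ does not depend on $T_x$ and that $\tau$ is uniformly continuous on $[0,c]$. So, for each $\eta>0$ and large $n$,

$$|F_x(T)-F_x(T')|\le\eta+C_\eta\sum_{y\ne x}\omega_{xy}|T_y-T_y'|.\tag{7}$$

The matrix $\omega$ depends on $\eta$ and is symmetric. By *Lemma 1(a)*, $\sum_y\omega_{xy}(1+d(x,y))\le C_\eta$. We record three consequences, each uniform over profiles.

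(i) For $y\ne x$, $\Delta_{xy}$ has density at most 1. Monotonicity gives $\mathbf E|\varphi(y,u+\Delta_{xy})-\varphi(y,u'+\Delta_{xy})|\le T_+|u-u'|$. Hence, for large $n$ and *all* $j$,

$$|\varphi_j(x,u)-\varphi_j(x,u')|\le\eta+C_\eta|u-u'|.$$

(ii) We have $\sum_y\omega_{xy}\Pr(|\Delta_{xy}|>L)\le C_\eta/L^2$. Hence $\varrho(L)=\limsup_n\sup_{\varphi,x,u}|F^\infty[\varphi]-F^L[\varphi]|$ tends to 0 as $L\to\infty$.

(iii) We have $\max_x\mathbf E\sup_u|F_x(\varphi^{x,u,L})-F^L[\varphi](x,u)|\to0$. Indeed, terms from two walks that change no common factor are independent. By *Lemma 1(b)*, the approximating polynomial has variance $o(1)$, uniformly in $u\in[-\infty,\infty]$. This gives concentration at each $u$. Both functions of $u$ are monotone, and the mean is continuous and bounded. A finite grid on which the mean has small increments therefore controls the supremum.

*Step 2: The profile cannot stall.* By Eq. 3, for each $\eta_0>0$ there is a $C_0$ with $\chi(s,t)\le\eta_0+C_0(s-t)_+$. Choose $\eta_0$, and then a finite $L$, so that $T_+(\eta_0+C_0\varrho(L))\le\gamma\delta/8$. Next choose $u_0$ with $L/(L+u_0)\le\delta/4$. We claim that for some $k$ and all large $n$,

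$$\operatorname{avg}\big(T^\circ-\varphi_k(\cdot,u_0)\big)\le\delta/4.\tag{8}$$

Suppose not. By monotonicity in $j$, there is a subsequence along which Eq. 8 eventually fails for every fixed index. Passing to a further subsequence, $\operatorname{avg}\varphi_j(\cdot,u)\to a_j(u)$ for all $j$ and all rational $u$. The $a_j$ increase to a bounded nonincreasing function $a$.

Fix $j$ and an integer $u_1\ge u_0$, and put $\varphi(x,u)=\varphi_j(x,\min(u,u_1))$. As $t$ runs through $\mathbb R$, the vector $(\varphi(y,t+\ell(y)))_y$ decreases continuously from $T^\circ$ to $\varphi_j(\cdot,u_1)$. Apply the chain rule along this path, substitute $u=t+\ell(x)$ in the $x$th term, and take expectations. By Eq. 3,

$$\Psi_K(\varphi_j(\cdot,u_1))-\Psi_K(T^\circ)=\sum_x\int_{-1}^{u_1}\mathbf E\,\chi\big(F_x(\varphi^{x,u,\infty}),\varphi(x,u)\big)\,|d\varphi(x,u)|.\tag{9}$$

By Eq. 6, the left side eventually exceeds $\gamma\delta n/4$. To bound the right side, take suprema over $u\in[-1,u_1]$ and define

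$$d_1(x)=\sup_u\big(F^\infty[\varphi]-F^\infty[\varphi_j]\big)(x,u),\qquad d_2(x)=\sup_u(\varphi_{j+1}-\varphi_j)(x,u).$$

Eq. 7, the tail bound in (ii) and the symmetry of $\omega$ give

$$\limsup_n\operatorname{avg}d_1\le\eta+C_\eta\big(a_j(u_1)-a_j(2u_1)+u_1^{-2}\big).$$

Property (i) and a finite rational grid give $\lim_j\limsup_n\operatorname{avg}d_2=0$.

Where $\varphi_{j+1}(x,u)<T_x^\circ$, the recursion gives $F^L[\varphi_j]\le\varphi_j+d_2(x)$. Elsewhere $\varphi_j(x,u)\ge T_x^\circ-d_2(x)$, and that set of $u$ has $|d\varphi|$-measure at most $d_2(x)$. Using (ii) and (iii), the right side of Eq. 9, divided by $n$, is therefore at most

$$\gamma\delta/8+C\operatorname{avg}(d_1+d_2)+o(1).$$

Let $n\to\infty$, $j\to\infty$, $u_1\to\infty$ and $\eta\to0$, in that order. We obtain $\gamma\delta/4\le\gamma\delta/8$, a contradiction. This proves Eq. 8.

*Step 3: Choosing the cells.* Let $t_0$ be independent and uniform on $[0,L+u_0]$. Let $\mathcal R$ consist of the cells for which $t_0+\ell(x)\in[-L,0]$ modulo $L+u_0$. Then $\mathbf E|\mathcal R|\le\delta n/4$.

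For each real $t$, define $\hat T_x^0(t)=\varphi_0(x,t+\ell(x))$ and

$$\hat T_x^{j+1}(t)=\min\big\{T_x^\circ,\max\big(\hat T_x^0(t),F_x(\hat T^{j,x}(t))\big)\big\}.$$

Here $\hat T^{j,x}$ is $\hat T^j$ with the coordinates $y$ for which $\Delta_{xy}<-L$ replaced by $T_-$. Eq. 7 and (iii) give, by induction on $j$,

$$\max_x\mathbf E\sup_t|\hat T_x^j(t)-\varphi_j(x,t+\ell(x))|\to0 .$$

Now let $t\equiv t_0$ modulo $L+u_0$. We claim that $T_x^j\ge\hat T_x^j(t)$ whenever $t+\ell(x)\ge-L$. This is clear for $x\in\mathcal R$. Otherwise $t+\ell(x)>0$, so $\hat T_x^0(t)=T_-$, and every retained coordinate $y$ has $t+\ell(y)>-L$. The claim follows by induction from the monotonicity of $F$.

For each $x$, choose such a $t$ with $t+\ell(x)\in[-L,u_0)$. By Eq. 8, $\mathbf E\operatorname{avg}(T^\circ-T^k)_+\le\delta/4+o(1)$. So some realization of the scores and of $t_0$ has $|\mathcal R|/n+\operatorname{avg}(T^\circ-T^k)_+\le\delta$. ∎

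The partial derivatives of $\operatorname{tr}B(K+T)^{-1}$ on $\mathcal B$ lie in $[-\sigma^4\|B\|,0]$. The two propositions therefore give the following. For every $\gamma,\delta>0$, revealing at most $\delta n$ cells allows a bounded number of ridge steps to achieve, for large $n$,

$$\boxed{\mathbf E(\hat\epsilon-\epsilon)'B(\hat\epsilon-\epsilon)\le\operatorname{tr}B(K+T^\circ)^{-1}+\delta n .}\tag{10}$$

### Proof of Theorem 3

Let $B$ be local with $0\preceq B\preceq K$, and generate $Y_B$ with independent noise. Then

$$\mathcal I(K+B)-\mathcal I(K)=I(\epsilon;Y_B\mid Y_K)\le I(\epsilon_{\mathcal R};Y_K,Y_B)+I(\epsilon;Y_B\mid Y_K,\epsilon_{\mathcal R}).$$

By Eqs. 10 and 13, this is at most $\frac12\operatorname{tr}B(K+T^\circ)^{-1}+C\delta n$. Concavity of $\log\det$ and Eq. 6 give

$$\tfrac12\operatorname{tr}B(K+T^\circ)^{-1}\le\Psi_K(T^\circ)-\Psi_{K-B}(T^\circ)\le\Lambda(K)-\Lambda(K-B)+\gamma T_+n .$$

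Since $\gamma$ and $\delta$ are arbitrary,

$$\mathcal I(K+B)-\mathcal I(K)\le\Lambda(K)-\Lambda(K-B)+o(n).$$

Take local matrices $0\preceq K'\preceq K''$ and divide the segment between them into $l$ equal steps. The first increment of $\mathcal I$ is at most $Cn/l$. Sum the last inequality over the other steps, use the monotonicity of $\Lambda$, and let $l\to\infty$ after $n$. With $\mathcal D=\mathcal I-\Lambda$, we get

$$\mathcal D(K'')\le\mathcal D(K')+o(n).$$

For scalar matrices there is no discrepancy, because $\min_T[U(T)+\frac12\log(c+T)]=i(c)$ for every $c\ge0$. Hence

$$0=\mathcal D(c\,\mathrm{Id})\le\mathcal D(K)+o(n),\qquad \mathcal D(K)\le\mathcal D(0)+o(n)=o(n).$$

Finally, $\mathcal I$ and $\Lambda$ are nondecreasing, and adding $B\succeq0$ raises each by at most $\frac12\sigma^2\operatorname{tr}B$. Both are therefore Lipschitz in trace norm, which gives the last assertion. ∎

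### Reduction to One Variable

Assume from now on that the design is local and balanced. For $t>0$ and $s\ge0$, define functions of a scalar $T>0$ by

$$\psi_{t,s}(T)=U(T)+\frac\kappa2\log(s+T)+\frac{1-\kappa}2\log(s+t+T),\qquad \psi(T)=U(T)+\frac\kappa2\log T.$$

For a positive diagonal matrix $D$, apply Jensen's inequality to the eigenvectors of $PD^{-1}P$ in the range of $P$. This gives

$$\log\det(D+tP)\ge\sum_x\big[\log D_x+P_{xx}\log(1+t/D_x)\big],$$

with equality for scalar $D$. Consequently, uniformly on the relevant box,

$$\Psi_{tP+s\mathrm{Id}}(T)\ge\sum_x\psi_{t,s}(T_x)-o(n),\qquad\text{and}\qquad \frac1n\Lambda(tP+s\,\mathrm{Id})\to\min\psi_{t,s}.\tag{11}$$

Let $T_{t,s}$ be the smallest minimizer of $\psi_{t,s}$, and put $r(T)^2=\kappa/((1-\kappa)T)$.

**Lemma 3.** *If $t\to\infty$ and $s\to0$ (possibly with $s=0$), then $r(T_{t,s})$ is a minimizing sequence for $\Phi$.*

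*Proof.* The function $\psi_{t,s}-\frac{1-\kappa}2\log t$ is at least $\psi$ and tends to it pointwise. So $\psi(T_{t,s})\to\inf\psi$. Next, for a constant $c_\kappa$,

$$\psi(T)=c_\kappa+\sup_{S>0}\Big[\Phi(S^{-1/2})-\tfrac12\mathrm{KL}\Big(\kappa\,\Big\|\,\frac T{S+T}\Big)\Big],$$

where KL is the divergence between Bernoulli laws. Taking $S=(1-\kappa)T/\kappa$ gives $\psi(T)\ge c_\kappa+\Phi(r(T))$. At $T=\tau(S)$ the supremum is attained at $S$, so $\psi(\tau(S))\le c_\kappa+\Phi(S^{-1/2})$. Thus $\inf\psi=c_\kappa+\inf\Phi$, and the claim follows. ∎

### Proof of Theorem 2

Fix $t$ and take $K=tP_0$, where $P_0$ is local, $0\preceq P_0\preceq P$ and $\operatorname{tr}(P-P_0)\le\eta n$. Since $KX=0$, we can compute $Y_K$ from $Y$ and artificial noise.

On $\mathcal B$, $\Psi_K$ and $\Psi_{tP}$ differ by at most $C_t\eta n$. Eqs. 6 and 11 give

$$\operatorname{avg}\psi_{t,0}(T^\circ_x)\le\min\psi_{t,0}+C_t(\gamma+\eta)+o(1).$$

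So $\limsup_n\operatorname{avg}(T_{t,0}-T^\circ)_+\to0$ as $\gamma,\eta\to0$. Apply Eq. 10 with $B=\mathrm{Id}$. With an arbitrarily small fraction of revealed cells, $n^{-1}\mathbf E\|\hat\epsilon-\epsilon\|^2$ exceeds

$$\bar R(t)=\frac\kappa{T_{t,0}}+\frac{1-\kappa}{t+T_{t,0}}$$

by at most an arbitrarily small amount. By *Lemma 3*, $\limsup_{t\to\infty}\bar R(t)\le(1-\kappa)r_+^2$. The fit $X\hat\beta=H(Y-\hat\epsilon)$ has error $H(\epsilon-\hat\epsilon)$, which proves the theorem. ∎

### Proof of Theorem 1(i)

We must dispense with the revealed cells. The argument is related to the pinning lemma of ref. 26.

Fix $t$. Let $N,N'$ be independent $\mathcal N(0,\mathrm{Id}/(2t))$ vectors, and put $\tilde Y=P(\epsilon+N+N')$. Every $Y_{tP_0}$ can be simulated from $\tilde Y$. The preceding proof and a diagonal argument therefore give sets with $|\mathcal R|=o(n)$ and

$$n^{-1}\mathbf E\|\epsilon-\mathbf E(\epsilon\mid\tilde Y,\epsilon_{\mathcal R})\|^2\le\bar R(t)+o(1).$$

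Order the cells, and let $\mathcal F_x$ be generated by $\tilde Y$ and $(N_y)_{y<x}$. Put

$$\zeta_x=\mathbf E(\epsilon_x\mid\mathcal F_x,\epsilon_{\mathcal R})-\mathbf E(\epsilon_x\mid\mathcal F_x).$$

The data in $\mathcal F_x$ are a randomization of $P\epsilon$, so

$$R_n\le\bar R(t)+\operatorname{avg}\mathbf E\zeta_x^2+o(1).$$

It suffices to show that $\operatorname{avg}\mathbf E\zeta_x^2\to0$. The $\zeta_x^2$ are uniformly integrable. So we may take $x$ uniform among the $n-o(n)$ cells outside $\mathcal R$ with $P_{xx}\ge(1-\kappa)/2$, and show that $\zeta_x\to0$ in probability.

By the chain rule and Eq. 13,

$$\sum_xI(\epsilon_{\mathcal R};N_x\mid\mathcal F_x)\le I\big(\epsilon_{\mathcal R};P(\epsilon+N')\big)=o(n).$$

By Pinsker's inequality, the conditional laws of $N_x$ given $\mathcal F_x$ and given $(\mathcal F_x,\epsilon_{\mathcal R})$ have a total variation distance that tends to 0 in probability.

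Write $y=\tilde Y_x/P_{xx}=\epsilon_x+N_x+N_x'+u$. The variable $u$ involves only other cells, and $\mathbf Eu^2\le C$. Let $\mathcal G$ be generated by $\tilde Y-yP_{\cdot x}$ and the earlier coordinates of $N$. Then $\mathcal F_x$ is generated by $\mathcal G$ and $y$. Moreover, $(u,\mathcal G,\epsilon_{\mathcal R})$ is independent of $(\epsilon_x,N_x,N_x')$.

Let $\pi$ and $\pi'$ be the conditional laws of $u$ given $\mathcal G$ and given $(\mathcal G,\epsilon_{\mathcal R})$. Let $\phi$ be the density of $N_x$, and let $f_1(de)=e\,f(de)$. Given $\mathcal F_x$, the density of $N_x$ at $v$ and the mean of $\epsilon_x$ are

$$\frac{\phi(v)\,(\phi\star f\star\pi)(y-v)}{(\phi\star\phi\star f\star\pi)(y)},\qquad\frac{(\phi\star\phi\star f_1\star\pi)(y)}{(\phi\star\phi\star f\star\pi)(y)}.$$

Conditioning also on $\epsilon_{\mathcal R}$ replaces $\pi$ by $\pi'$. So both the total variation distance and $\zeta_x$ are fixed continuous functions of $(\pi,\pi',y)$, with the weak topology on laws. This triple is tight. By compactness, it remains to check that $\zeta_x$ vanishes wherever the distance does.

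If the distance vanishes, the probability densities $\phi\star f\star\pi$ and $\phi\star f\star\pi'$ are proportional, and hence equal. The characteristic functions $\hat\pi$ and $\hat\pi'$ then agree on the closure of $\{\hat f\ne0\}$. On the open complement $\hat f=0$, so $\hat f_1$, a multiple of the derivative of $\hat f$, also vanishes there. Hence $f_1\star\pi=f_1\star\pi'$ and $\zeta_x=0$.

We conclude that $\limsup R_n\le\bar R(t)$. Now let $t\to\infty$. ∎

### Proof of Theorem 1(ii)

Let $O=\sqrt s\,\epsilon+w$ and $\tilde Y=P(\epsilon+N)$, where now $N\sim\mathcal N(0,\mathrm{Id}/t)$. Then

$$\mathcal I(tP+s\,\mathrm{Id})-\mathcal I(tP)=I(\epsilon;O\mid\tilde Y)=I(P\epsilon;O\mid\tilde Y)+I(\epsilon;O\mid P\epsilon).$$

By Eq. 13, the last term is at most $snR_n/2$. Since $P\epsilon$ is a function of $(\tilde Y,N)$, the other term is at most

$$I(N;\epsilon+N,O)\le n\,\iota(t,s),\qquad \iota(t,s)=h(\epsilon+Z/\sqrt t)-h(\epsilon)+\tfrac12\log(1+s/t).$$

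Because the variance and the entropy are finite, $\iota(t,s)\to0$ as $t\to\infty$.

By *Theorem 3* and Eq. 11, the left side divided by $n$ tends to

$$\min\psi_{t,s}-\min\psi_{t,0}\ \ge\ (\psi_{t,s}-\psi_{t,0})(T_{t,s})\ \ge\ \frac\kappa2\log\Big(1+\frac s{T_{t,s}}\Big).$$

Therefore

$$\liminf R_n\ge\frac\kappa s\log\Big(1+\frac s{T_{t,s}}\Big)-\frac{2\,\iota(t,s)}s .$$

Let $s\to0$, with $t\to\infty$ fast enough that $\iota(t,s)/s\to0$. By *Lemma 3*, along a subsequence $r(T_{t,s})$ tends to a global minimizer $r\ge r_-$ of $\Phi$. The right side then tends to $(1-\kappa)r^2$. ∎

## Appendix: Reminders

**The scalar channel.** Let $V$ be the posterior variance of $\epsilon$ given $\sqrt S\epsilon+Z$. For $S>0$ we have $i'=\mu/2$ and $\mu'=-\mathbf EV^2$, and both $i$ and $\mu$ are continuous at 0 (27). With $S=r^{-2}$,

$$i(S)=h(\epsilon+rZ)-\tfrac12\log(2\pi er^2),\qquad S\mu(S)=1-r^2I_\epsilon(r).$$

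It follows that $\tau'=\operatorname{var}(V)/\mu^2\ge0$. Equality forces the log-density of $\epsilon+rZ$ to be quadratic, so that $f$ is Gaussian.

**Gaussian covariances.** Let $\xi,\xi'$ be independent standard normal vectors and $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$. For smooth Lipschitz functions $g_1,g_2$,

$$\operatorname{cov}(g_1(\xi),g_2(\xi))=\int_0^1\mathbf E\langle\nabla g_1(\xi),\nabla g_2(\xi_\rho)\rangle\,d\rho.\tag{12}$$

This implies the Poincaré inequality $\operatorname{var}g\le\mathbf E\|\nabla g\|^2$.

**Information in Gaussian noise.** With independent noises, $Y_K+Y_B$ is sufficient for $(Y_K,Y_B)$ and is a version of $Y_{K+B}$. Let $\mathcal F$ be such that $(\epsilon,\mathcal F)$ is independent of the noise in $Y_B$. For any $\mathcal F$-measurable $\hat\epsilon$,

$$I(\epsilon;Y_B\mid\mathcal F)\le\tfrac12\mathbf E(\hat\epsilon-\epsilon)'B(\hat\epsilon-\epsilon),\qquad I(\epsilon_{\mathcal R};Y_K)\le\tfrac12\sigma^2\|K\|\,|\mathcal R|.\tag{13}$$

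The first bound is the Gaussian maximum-entropy inequality combined with $\log(1+x)\le x$. The second follows by conditioning on the errors outside $\mathcal R$, which are independent of $\epsilon_{\mathcal R}$.
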